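# Limits of Convex Relaxation for Almost Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear complementarity, P-matrix, potential reduction, handicap, convex relaxation, sum of squares

**Abbreviated title:** Limits of relaxation for the LCP

**Abstract.** A linear complementarity problem (LCP) with a positive semi-definite matrix can be solved either by potential reduction or through a semidefinite relaxation. Potential reduction remains polynomial for P-matrices whose handicap is at most a constant $\kappa$, where $\kappa=0$ is the positive semi-definite case. We show that relaxation breaks down for *every* fixed $\kappa>0$.

First, there are such problems of order $n$ whose sum-of-squares relaxation is not exact at degree $\Omega(n)$. Repairing it by branching on complementary pairs takes $2^{\Omega(n)}$ leaves. These bounds are unconditional, with constants depending on $\kappa$. Second, it is NP-hard to distinguish a P-matrix of handicap at most $\kappa$ from a matrix whose LCP has two solutions for the all-ones right-hand side. Hence, unless P = NP, no polynomial-time relaxation that is valid for all LCPs is exact on this class. We also show that, for fixed $\kappa,\delta>0$ and P-matrices of input size $L$, it is NP-hard to distinguish handicap at most $\kappa$ from handicap at least $2^{L^{1-\delta}}$.

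## 1. Introduction

For a rational matrix $M\in R^{n\times n}$ and a rational vector $q\in R^n$, the problem $LCP(M,q)$ asks for vectors satisfying

$$y=Mx+q,\qquad x,y\ge 0,\qquad x_iy_i=0\quad(i=1,\dots,n).$$

We write $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean and spectral norms. Denote

$$\sigma_M(u)=\sum_i\max\{u_i(Mu)_i,\,0\}.$$

A matrix is a *P-matrix*, that is, has positive principal minors, if and only if $\sigma_M(u)>0$ for all $u\ne0$. Its LCP then has exactly one solution for every $q$ [3]. A matrix belongs to $P_*(\kappa)$ if

$$u^TMu+4\kappa\,\sigma_M(u)\ge0\quad\text{for all }u,$$

and the least such $\kappa\ge 0$ is its *handicap*. Handicap zero means that $M$ is positive semi-definite, though not necessarily symmetric. Let $\mathcal P_\kappa$ be the class of P-matrices of handicap at most $\kappa$.

Kojima, Megiddo and Ye [12] showed that one potential reduction algorithm handles both the positive semi-definite problem, which is convex, and the P-matrix problem, which need not be. Interior point methods were later shown to be polynomial for every fixed handicap [11]. The question studied here is whether convexity still explains this success. In other words, does some tractable convex relaxation describe the solution exactly, at least when the handicap is small?

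The answer is negative for every fixed $\kappa>0$. The sum-of-squares relaxation of degree 2 is exact on $\mathcal P_0$, whereas degree $\Omega(n)$ is needed on $\mathcal P_\kappa$ (Theorem 6.3). Branching does not remove the difficulty (Corollary 6.4). Unless P = NP, no other polynomial-time relaxation valid for all LCPs is exact on $\mathcal P_\kappa$ either (Corollary 4.4). Yet the algorithm of [12] solves all these problems within its iteration bound for the convex case (Section 2).

These results concern what a relaxation can certify. They do not decide whether the general P-matrix LCP is solvable in polynomial time.

The closest earlier work is on recognition. Coxson [4] proved that recognizing P-matrices is coNP-complete. Ma, Végh and Vladu [14] proved coNP-hardness for every class between the P-matrices and the matrices with nonnegative principal minors. Corollary 4.4 widens this range at both ends.

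They also showed that approximating the handicap of a P-matrix is as hard as approximating Max-Cut, and asked whether even its logarithm is hard to approximate. Theorem 7.1 answers this question and nearly matches the upper bound $2^{O(L)}$ on the handicap due to E.-Nagy and Végh [7]. Semidefinite estimates of the handicap were studied in [6]. The tools we borrow from complexity theory are credited where they are used.

## 2. Potential reduction and relaxation

We first check that the algorithm of [12] is efficient on $\mathcal P_\kappa$. Newton-type methods have better bounds [11, 14], but the original gradient step suffices for our comparison.

The algorithm reduces $f(x,y)=\rho\ln x^Ty-\sum_i\ln x_iy_i$ over the points with $y=Mx+q$ and $x,y>0$. Let $\mu=x^Ty/\rho$, and let $d=(\Delta x,\Delta y)$ be the projected gradient in the scaled space. We use three facts from [12, Lemmas 2.1 and 4.9, and Section 7]:

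- $f\ge(\rho-n)\ln x^Ty$.
- One step reduces $f$ by $\Omega(\|d\|^2/\rho)$.
- For some $\lambda\in R^n$,
$$1+\Delta x_i=x_i(y+M^T\lambda)_i/\mu,\qquad 1+\Delta y_i=y_i(x-\lambda)_i/\mu .$$

We also use Väliaho's theorem [18] that $M$ and $M^T$ have the same handicap.

**Proposition 2.1.** *If $M\in P_*(\kappa)$ and $\rho=4n$, then $\|d\|^2\ge n/(4(n+\kappa))$.*

*Proof:* We may assume $\|d\|\le 1/2$. Then $\alpha_i=1+\Delta x_i$ and $\beta_i=1+\Delta y_i$ lie in $[1/2,3/2]$. Put $w_i=x_iy_i/\mu$, so that $\sum w_i=4n$. The formulas above give

$$p_i:=\lambda_i(M^T\lambda)_i/\mu=\alpha_i+\beta_i-w_i-\alpha_i\beta_i/w_i .$$

Thus $\sum p_i\le-n$. Also,

$$p_i\le(\sqrt{\alpha_i}-\sqrt{\beta_i})^2\le\tfrac12(\alpha_i-\beta_i)^2\le\Delta x_i^2+\Delta y_i^2 .$$

Since $M^T\in P_*(\kappa)$, we obtain $-n+4\kappa\|d\|^2\ge0$. ∎

**Corollary 2.2.** *If $M\in\mathcal P_\kappa$, $\rho=4n$, and the initial potential is $O(nL)$, then the algorithm reaches $x^Ty\le2^{-L}$ in $O(n(n+\kappa)L)$ iterations.*

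For fixed $\kappa$ this is the bound $O(n^2L)$ of [12] for the positive semi-definite case. An initial point of polynomially bounded potential, and the final exact solution, are obtained as in [12, Section 3].

We now define the relaxation. It is the moment form of the sum-of-squares hierarchy [13], strengthened by all products of the inequalities. Here $y$ abbreviates $Mx+q$.

**Definition 2.3.** A *pseudo-solution of degree $D$* is a linear functional $\mathbb E$ on the polynomials in $x$ of degree at most $D$ such that

$$\mathbb E[1]=1,\qquad \mathbb E[p\,x_iy_i]=0,\qquad \mathbb E[p^2x^\alpha y^\beta]\ge0$$

for all polynomials $p$, indices $i$ and monomials $x^\alpha y^\beta$ within the degree bound. It *satisfies* an affine equation $g(x)=0$ if $\mathbb E[pg]=0$ whenever $\deg p<D$. The relaxation of degree $D$ is *exact* if $\mathbb E[x]$ solves the LCP for every pseudo-solution.

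**Fact 2.4.** *If $M$ is positive semi-definite, then the relaxation of degree 2 is exact.*

*Proof:* The vectors $\bar x=\mathbb E[x]$ and $\bar y=M\bar x+q$ are nonnegative, and

$$\bar x^T\bar y=\mathbb E[x^Ty]-\mathbb E[(x-\bar x)^TM(x-\bar x)]\le0 .$$

∎

## 3. From subspaces to matrices

All our matrices come from one construction. Let $\Pi$ be a symmetric orthogonal matrix, and let $P$ be an orthogonal projection. Define

$$M_0=\Pi P-P\Pi(I-P)+(I-P).\tag{1}$$

**Fact 3.1.** *If $p=Pu$ and $w=u-p$, then*

$$u^TM_0u=p^T\Pi p+\|w\|^2,\qquad\|M_0u-\Pi p\|\le\sqrt2\,\|w\| .$$

*In particular, $\|M_0\|\le\sqrt3$.*

*Proof:* We have $M_0u=\Pi p+w-P\Pi w$, and $w$ is orthogonal to $P\Pi w$. In $u^TM_0u$, the terms $w^T\Pi p$ and $-p^T\Pi w$ cancel. ∎

We measure the overlap of two vectors by

$$\omega(u,z)=\Big(\sum_i\min\{u_i^2,z_i^2\}\Big)^{1/2}.$$

It satisfies

$$\omega(u,z)^2\le\sum_i|u_iz_i|,\qquad|\omega(u,z)-\omega(u',z')|\le\|u-u'\|+\|z-z'\| .\tag{2}$$

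Let $V$ be a finite set of *blocks*, each with $m\ge2$ *labels*. A vector $a=(a_{vs})$ has one coordinate for each block $v$ and label $s$, and $a_v$ denotes its part in block $v$. A *labeling* is a $0/1$ vector with exactly one 1 in every block.

**Definition 3.2.** Let

$$G(a)=\sum_v\sum_{s\ne s'}\min\{a_{vs}^2,a_{vs'}^2\},$$

where the inner sum is over ordered pairs. A subspace $\mathcal A$ is *$K$-spread* if $G(a)\ge K\|a\|^2$ for all $a\in\mathcal A$.

A labeling has $G(a)=0$, so a $K$-spread subspace with $K>0$ contains none.

Given any subspace $\mathcal A$, we make one complementary pair for each triple $(v,s,s')$ with $s\ne s'$. Thus $n=|V|m(m-1)$. Define

$$(Ua)_{vss'}=a_{vs},\qquad(\Pi u)_{vss'}=u_{vs's}.$$

Let $P$ project onto $U\mathcal A$, and let $M_0$ be given by (1). For $\|q\|\le\sqrt n$, put

$$M_q=M_0-\frac{qe^T}{mn}.\tag{3}$$

The second term has norm at most $1/m$. The matrix $M_q$ is computable in polynomial time from $q$ and a rational spanning set of $\mathcal A$.

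**Proposition 3.3.** *Suppose $a\in\mathcal A$ and every block of $a$ sums to 1. Then $x=m^2Ua$ satisfies*

$$e^Tx=mn,\qquad M_qx+q=m^2\Pi Ua .$$

*If $a$ is a labeling, then $x$ solves $LCP(M_q,q)$.*

*Proof:* We have $e^Tx=m^2(m-1)|V|=mn$. Hence $y=M_qx+q=M_0x=\Pi x$. The pair indexed by $(v,s,s')$ is therefore $(m^2a_{vs},\,m^2a_{vs'})$. For a labeling, this pair is nonnegative and complementary. ∎

The next lemma is the main step. On $U\mathcal A$, the quadratic form of $M_0$ is at least $-\|a\|^2$, however many labels there are. In a spread subspace its individual terms have much larger total magnitude, so the positive and negative terms almost balance.

**Lemma 3.4.** *If $\mathcal A$ is $K$-spread with $K\ge400$, and $\|q\|\le\sqrt n$, then $M_q\in\mathcal P_{5/K}$. Moreover, $\sigma_{M_q}(u)\ge\|u\|^2/(4m)$ for all $u$.*

*Proof:* Write $u=p+w$, where $p=Pu=Ua$ with $a\in\mathcal A$. Denote $Q=u^TM_qu$ and $\sigma=\sigma_{M_q}(u)$. We have

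$$\|u\|^2=(m-1)\|a\|^2+\|w\|^2,\qquad p^T\Pi p=\sum_v\Big(\sum_sa_{vs}\Big)^2-\|a\|^2 .$$

By Fact 3.1,

$$Q\ge\|w\|^2-\|a\|^2-\|u\|^2/m\ge\tfrac12\|w\|^2-2\|a\|^2 .\tag{4}$$

If $\|w\|>3\|a\|$, then

$$\sigma\ge Q\ge(\|w\|^2+\|a\|^2)/4\ge\|u\|^2/(4m),$$

and both required inequalities hold at $u$.

Suppose now that $\|w\|\le3\|a\|$. Then

$$\|M_qu-\Pi p\|\le\Big(3\sqrt2+\frac{\sqrt{m+8}}m\Big)\|a\|\le6\|a\| .$$

Since $\omega(p,\Pi p)^2=G(a)\ge K\|a\|^2$, it follows from (2) that

$$\omega(u,M_qu)\ge(\sqrt K-9)\|a\|\ge\tfrac12\sqrt K\,\|a\| .$$

Consequently,

$$\sigma=\tfrac12\Big(\sum_i|u_i(M_qu)_i|+Q\Big)\ge\tfrac12\Big(\frac K4-2\Big)\|a\|^2\ge\frac K{10}\|a\|^2 .$$

Together with (4), this gives $Q+4(5/K)\sigma\ge0$. It also gives $\sigma\ge40\|a\|^2\ge\|u\|^2/(4m)$. ∎

**Remark 3.5.** Under the hypotheses of the lemma, $\|M_q\|<3$, and every matrix at distance less than $1/(4m)$ from $M_q$ is a P-matrix. Below, $m$ depends only on $\kappa$. Our examples therefore stay a constant distance from the boundary of the class of P-matrices.

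## 4. The case of an arbitrary relaxation

We use the following consequence of Håstad's theorem [10]. Satisfiability reduces in polynomial time to distinguishing satisfiable 3CNF formulas, with three distinct variables in each clause, from those in which no assignment satisfies more than $9/10$ of the clauses. Call formulas of the second kind *far from satisfiable*.

Given a formula, take its clauses as blocks and the seven satisfying assignments of a clause as its labels. Let $\mathcal B$ be the subspace defined by two requirements:

1. All blocks have the same sum.
2. For each variable, the sum over the labels that set it to true is the same in all clauses containing it.

Subspaces of this kind have been used in hardness proofs for matrix norms, for example in [2]. If the formula is satisfiable, then $\mathcal B$ contains a labeling.

**Proposition 4.1.** *Suppose the formula is far from satisfiable. For $a\in\mathcal B$, define $\epsilon_v\ge0$ by $\epsilon_v^2=\|a_v\|^2-\|a_v\|_\infty^2$. Then*

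$$\sum_v\epsilon_v^2\ge\|a\|^2/513 .$$

*Proof:* Let $t$ be the common block sum, and let $s_v$ be a label of largest absolute value in block $v$. The other six absolute values sum to at most $\sqrt6\,\epsilon_v$.

Call $v$ good if $\epsilon_v<|t|/5$. Consider a variable of a good clause $v$, and the sum in requirement 2. If $s_v$ sets the variable to false, this sum is at distance less than $|t|/2$ from 0. Otherwise it is at distance less than $|t|/2$ from $t$. These alternatives exclude each other, so the labels $s_v$ of the good clauses are consistent with a single assignment.

Hence at least a tenth of the clauses are not good, and

$$|V|t^2\le250\sum_v\epsilon_v^2 .$$

Finally, $\|a_v\|_\infty\le|t|+\sqrt6\,\epsilon_v$ gives $\|a_v\|^2\le2t^2+13\epsilon_v^2$. Summing over $v$ proves the claim. ∎

Lemma 3.4 needs a large spread, which we obtain from the tensor power $\mathcal B^{\otimes r}$. Its blocks are the tuples $(v_1,\dots,v_r)$ and its labels are the tuples $(s_1,\dots,s_r)$, so $m=7^r$. If all pairs $(v_j,s_j)$ but one are fixed, then the remaining entries of any vector in $\mathcal B^{\otimes r}$ form a vector in $\mathcal B$.

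Tensoring is a standard way to amplify sparsity gaps (see [1]). To control $G$, we combine it with an entropy argument of the kind used for uncertainty relations (compare [5]) and with the relation between entropy and guessing [15].

**Proposition 4.2.** *If the formula is far from satisfiable, then $\mathcal B^{\otimes r}$ is $K$-spread with $K=2\exp(r/513-1)-2$.*

*Proof:* For a nonzero vector $a$, choose a random block and label $(v,s)$ with probability $a_{vs}^2/\|a\|^2$. Let $H$ denote entropy, with natural logarithms.

A distribution with largest probability $\theta$ has entropy at least $-\ln\theta\ge1-\theta$. For nonzero $a\in\mathcal B$, Proposition 4.1 therefore gives

$$H(s\mid v)\ge\sum_v\epsilon_v^2/\|a\|^2\ge1/513 .$$

Now let $a\in\mathcal B^{\otimes r}$ be nonzero. Conditionally on all the other pairs, $(v_j,s_j)$ has the distribution associated with a nonzero vector of $\mathcal B$. By the chain rule, and because conditioning does not increase entropy,

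$$H(s\mid v)\ge\sum_{j=1}^rH\big(s_j\mid v,(s_i)_{i\ne j}\big)\ge r/513 .$$

Rank the labels in each block by decreasing absolute value, starting from 1 and breaking ties arbitrarily. Let $J$ be the rank of the random label, and let $\nu$ be its mean. In each unordered pair of labels the later one attains the minimum, so

$$G(a)=2(\nu-1)\|a\|^2 .$$

The numbers $\nu^{-1}\exp(-j/\nu)$, $j\ge1$, sum to at most 1. Gibbs' inequality thus yields $H(J)\le1+\ln\nu$. Since $H(s\mid v)=H(J\mid v)\le H(J)$, we obtain $\nu\ge\exp(r/513-1)$. ∎

**Theorem 4.3.** *For every fixed $\kappa>0$, there is a polynomial-time map from Boolean formulas to rational matrices $M$ with the following properties.*

*(i) If the formula is unsatisfiable, then $M\in\mathcal P_\kappa$. In particular, $x=0$ is the only solution of $LCP(M,e)$.*

*(ii) If the formula is satisfiable, then $LCP(M,e)$ also has a solution with $e^Tx\ge n$.*

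*Proof:* Apply Håstad's reduction. Choose a constant $r$ for which the number $K$ in Proposition 4.2 is at least $\max\{400,5/\kappa\}$. Let $M$ be the matrix (3) for $\mathcal A=\mathcal B^{\otimes r}$ and $q=e$. It is computable in polynomial time because $r$ is fixed.

Part (i) follows from Lemma 3.4. A tensor power of a labeling is a labeling, so part (ii) follows from Proposition 3.3. ∎

By a *bounding procedure* we mean an algorithm that, for every rational $(M,q)$, returns an upper bound, possibly infinite, on $e^Tx$ over all solutions of $LCP(M,q)$. Maximizing $e^Tx$ over a relaxation valid for all LCPs is such a procedure.

A matrix is *semimonotone* if its LCP has only the zero solution whenever $q>0$. Every matrix with nonnegative principal minors is semimonotone [3].

**Corollary 4.4.** *Fix $\kappa>0$.*

*(i) Unless P = NP, no polynomial-time bounding procedure has additive error less than $n$ on all problems with $M\in\mathcal P_\kappa$.*

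*(ii) Unless NP = coNP, no sound, polynomial-time verifiable proof system for uniqueness of LCP solutions has polynomial-length proofs for all problems with $M\in\mathcal P_\kappa$.*

*(iii) Recognition is coNP-hard for every class of semimonotone matrices that contains $\mathcal P_\kappa$.*

*Proof:* A procedure as in (i), or a membership test as in (iii), distinguishes the two cases of Theorem 4.3. Proofs as in (ii) would be short certificates of unsatisfiability. ∎

## 5. Getting a spread subspace of linear size

For an unconditional bound that is linear in $n$, we replace the tensor power by a random system of parity constraints. Such systems are the standard source of sum-of-squares lower bounds [9, 16, 17]. The additional property needed here is a spread estimate for all *real* vectors.

Fix $m=2^r\ge4$, put $k=m-1$, and let $N$ tend to infinity. The labels are the elements of $F_2^r$, and $\chi_\alpha(s)=(-1)^{\alpha^Ts}$. The blocks are the $mN$ pairs $v=(i,h)$ with $1\le i\le N$ and $1\le h\le m$. A *slot* is a pair $(v,\alpha)$ with $0\ne\alpha\in F_2^r$.

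Choose, all independently, uniform permutations $\pi_{\alpha h}$ of $\{1,\dots,N\}$ and uniform signs $b_{v\alpha}\in\{-1,1\}$. For $v=(i,h)$, the slot $(v,\alpha)$ carries the variable with index $j(v,\alpha)=\pi_{\alpha h}(i)$. Every variable occupies exactly $km$ slots.

Let $\mathcal A$ consist of the vectors

$$a_{vs}(t,\xi)=\frac1m\Big(t+\sum_{\alpha\ne0}\chi_\alpha(s)\,b_{v\alpha}\,\xi_{j(v,\alpha)}\Big),\qquad t\in R,\ \xi\in R^N .\tag{5}$$

By orthogonality of characters, every block sums to $t$, and

$$\|a(t,\xi)\|^2=Nt^2+k\|\xi\|^2 .\tag{6}$$

Let $Z_{vs}(\xi)$ be the sum over $\alpha$ in (5), and define a seminorm by

$$\|\xi\|_*^2=\sum_v\max_sZ_{vs}(\xi)^2 .$$

**Proposition 5.1.** *With probability tending to 1, $\|\xi\|_*^2\le14\,m^{11/4}\|\xi\|^2$ for all $\xi\in R^N$.*

*Proof:* We treat bounded vectors and sparse vectors separately.

Fix the permutations and a vector $\xi\in\{-1,1\}^N$. Each $Z_{vs}(\xi)$ is a sum of $k$ independent signs, so its fourth moment is at most $3k^2$. Hence the mean of $\max_sZ_{vs}^2$ is at most $(3mk^2)^{1/2}\le2m^{3/2}$. These $mN$ maxima are independent and lie in $[0,m^2]$. By Hoeffding's inequality,

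$$\Pr\{\|\xi\|_*^2>3m^{5/2}N\}\le\exp(-2N).$$

Take a union bound over the $2^N$ sign vectors and use convexity. With probability tending to 1,

$$\|\xi\|_*^2\le3m^{5/2}N\|\xi\|_\infty^2\quad\text{for all }\xi .\tag{7}$$

For sparse vectors we use Friedman's theorem [8]. It states that if $P_1,\dots,P_m$ are independent uniform permutation matrices and $\epsilon>0$ is fixed, then with probability tending to 1 the matrix $\sum_h(P_h+P_h^T)$ has norm at most $2\sqrt{2m-1}+\epsilon$ on $e^\perp$. We need only the bound $4\sqrt m$.

Apply this to the permutations $\pi_{\beta h}\pi_{\alpha h}^{-1}$, $1\le h\le m$, for each of the finitely many pairs $\alpha\ne\beta$. If $\xi$ has at most $m^{-1/4}N$ nonzero coordinates, then

$$\sum_v|\xi_{j(v,\alpha)}\xi_{j(v,\beta)}|\le\frac mN\|\xi\|_1^2+2\sqrt m\,\|\xi\|^2\le(m^{3/4}+2\sqrt m)\|\xi\|^2 .$$

For such vectors, therefore,

$$\|\xi\|_*^2\le\sum_v\Big(\sum_{\alpha\ne0}|\xi_{j(v,\alpha)}|\Big)^2\le\big(km+k^2(m^{3/4}+2\sqrt m)\big)\|\xi\|^2\le4m^{11/4}\|\xi\|^2 .\tag{8}$$

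Finally, normalize an arbitrary nonzero $\xi$ by $\|\xi\|^2=N$. At most $m^{-1/4}N$ coordinates have $\xi_j^2>m^{1/4}$. Apply (8) to this part of $\xi$ and (7) to the rest. The claim follows from the triangle inequality, since $(2+\sqrt3)^2<14$. ∎

**Corollary 5.2.** *With probability tending to 1, $\mathcal A$ is $K$-spread with $K=m^{1/4}/56-1$.*

*Proof:* By (5), (6) and Proposition 5.1,

$$\sum_v\|a_v\|_\infty^2\le\frac{2Nt^2}m+28m^{3/4}\|\xi\|^2\le56\,m^{-1/4}\|a\|^2 .$$

In a nonzero block, $\min\{a_{vs}^2,a_{vs'}^2\}\ge a_{vs}^2a_{vs'}^2/\|a_v\|_\infty^2$. Sum this over all $s,s'$, including $s=s'$, and apply the Cauchy–Schwarz inequality. For $a\ne0$ we get

$$G(a)+\|a\|^2\ge\sum_{v:\,a_v\ne0}\frac{\|a_v\|^4}{\|a_v\|_\infty^2}\ge\frac{\|a\|^4}{\sum_v\|a_v\|_\infty^2}\ge\frac{m^{1/4}}{56}\|a\|^2 .$$

∎

## 6. The sum-of-squares case

For large $m$, the subspace of Section 5 contains no labeling. We now show that polynomials of low degree cannot detect this. Proposition 6.1 and Lemma 6.2 follow the method of Grigoriev [9] and Schoenebeck [16], as extended to linear codes by Tulsiani [17]. We include proofs for our model.

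A *relation* is a set $T$ of slots such that, in every block $v$, the vectors $\alpha$ with $(v,\alpha)\in T$ sum to zero. Relations are closed under symmetric difference, which we denote by $+$. Let $\ell(T)$ be the number of blocks that $T$ meets, and let $b(T)$ be the product of its signs. Let $\partial T$ be the set of variables that occur an odd number of times in $T$.

**Proposition 6.1.** *There is $\eta=\eta(m)>0$ such that, with probability tending to 1, every relation with $\ell(T)\le\eta N$ satisfies $|\partial T|\ge\ell(T)/2$.*

*Proof:* Fix $\ell\le N/(2k)$ blocks, and reveal the variables in their $k\ell$ slots one at a time. Each is uniform among at least $N/2$ values. It thus repeats an earlier variable with conditional probability at most $2k\ell/N$. The probability of more than $5\ell/4$ repetitions is at most

$$2^{k\ell}(2k\ell/N)^{5\ell/4}.$$

There are at most $(3mN/\ell)^\ell$ choices of the blocks. The total probability for $1\le\ell\le\eta N$ is therefore at most

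$$\sum_{1\le\ell\le\eta N}\big(C(\ell/N)^{1/4}\big)^\ell,$$

where $C$ depends only on $m$. Choose $\eta\le1/(2k)$ with $C\eta^{1/4}\le1/2$. The sum then tends to zero by dominated convergence.

Outside this event, among any $\ell\le\eta N$ blocks, at most $5\ell/2$ slots share their variable with another slot of these blocks. A relation has at least three slots in every block that it meets, since one or two distinct nonzero vectors of $F_2^r$ cannot sum to zero. At least $\ell/2$ of its slots thus carry variables that occur only once. ∎

Assume this property, and let $D=\lfloor\eta N/8\rfloor\ge2$. We work with polynomials in $\xi$, reduced by $\xi_j^2=1$, and write $\xi_S=\prod_{j\in S}\xi_j$. Abbreviate $a_{vs}(1,\xi)$ to $a_{vs}$.

**Lemma 6.2.** *There is a linear functional $\mathbb F$ on the polynomials in $\xi$ of degree at most $2D$, with $\mathbb F[1]=1$, such that:*

*(i) $\mathbb F[p^2]\ge0$ if $\deg p\le D$;*

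*(ii) $\mathbb F[p\,(a_{vs}^2-a_{vs})]=0$ and $\mathbb F[p\,a_{vs}a_{vs'}]=0$ if $s\ne s'$ and $\deg p\le2D-2$.*

*Proof:* Call a relation *short* if it meets at most $4D$ blocks. Proposition 6.1 applies to the sum of any two short relations, with two consequences. Two short relations with the same boundary $\partial T$ are equal. Also, a sum of two short relations is short whenever its boundary has at most $2D$ elements.

For $|S|\le2D$, set $\mathbb F[\xi_S]=b(T)$ if $S=\partial T$ for a short relation $T$, and set $\mathbb F[\xi_S]=0$ otherwise. This is well defined, and the empty relation gives $\mathbb F[1]=1$.

Call two sets of size at most $D$ equivalent if their symmetric difference is the boundary of a short relation. By the second consequence above, this is an equivalence relation. Choose a representative $S_0$ of each class, and put $c_S=\mathbb F[\xi_S\xi_{S_0}]$ for $S$ in that class. Since $b(T+T')=b(T)b(T')$, the value $\mathbb F[\xi_S\xi_{S'}]$ equals $c_Sc_{S'}$ within a class. It is zero between different classes. This matrix is positive semi-definite, which proves (i).

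Fix a block $v$, and put $\zeta_0=1$ and $\zeta_\alpha=b_{v\alpha}\xi_{j(v,\alpha)}$ for $\alpha\ne0$. We claim that

$$\mathbb F[\xi_S\zeta_\alpha\zeta_\beta]=\mathbb F[\xi_S\zeta_{\alpha+\beta}]\qquad(|S|\le2D-2).\tag{9}$$

If one of $\alpha,\beta,\alpha+\beta$ is zero, the two polynomials coincide. Otherwise their three slots form a short relation $T_0$. The two reduced monomials in (9) have degree at most $2D$ and differ by $\partial T_0$. If one corresponds to a short relation $T$, then the other corresponds to the short relation $T+T_0$, and the signs in (9) agree. If neither does, both sides vanish.

By (9), we may replace $\zeta_\alpha\zeta_\beta$ by $\zeta_{\alpha+\beta}$ in the expansion of $a_{vs}a_{vs'}$. The result is

$$\frac1{m^2}\sum_\gamma\chi_\gamma(s')\zeta_\gamma\sum_\alpha\chi_\alpha(s+s') .$$

This equals $a_{vs}$ if $s=s'$ and zero otherwise, which proves (ii). ∎

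**Theorem 6.3.** *For every $\kappa>0$ there are constants $m$ and $c>0$ with the following property. For infinitely many $n$, there are a rational matrix $M_0$ of order $n$ and polynomial size, and a linear functional $\mathbb E$ of degree $D\ge cn$, such that for every $q$ with $\|q\|\le\sqrt n$:*

*(i) the matrix $M_q$ of (3) belongs to $\mathcal P_\kappa$;*

*(ii) $\mathbb E$ is a pseudo-solution of $LCP(M_q,q)$ and satisfies $e^Tx=mn$;*

*(iii) the unique solution $x^*$ of $LCP(M_q,q)$ has $e^Tx^*\ne mn$.*

*Thus the relaxation of degree $D$ is not exact. Moreover, as $q$ varies, every subset of $\{1,\dots,n\}$ occurs as the support of $x^*$.*

*Proof:* Choose a power of two $m$ with $m^{1/4}/56-1\ge\max\{400,5/\kappa\}$. For each large $N$, fix permutations and signs satisfying Corollary 5.2 and Proposition 6.1. Construct $M_0$ from $\mathcal A$ as in Section 3. Here $n=m^2(m-1)N$, so $D=\Omega(n)$. Lemma 3.4 gives (i).

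Define

$$\mathbb E[p(x)]=\mathbb F\big[p\big(m^2Ua(1,\xi)\big)\big].$$

The substitution is affine in $\xi$ and does not involve $q$. Proposition 3.3 holds for every real $\xi$, so under this substitution

$$e^Tx=mn,\qquad x_{vss'}=m^2a_{vs},\qquad y_{vss'}=m^2a_{vs'}$$

are polynomial identities. The complementarity conditions of Definition 2.3 follow from Lemma 6.2(ii).

A monomial $x^\alpha y^\beta$ becomes a positive multiple of a product $g$ of factors $a_{vs}$. If $p^2x^\alpha y^\beta$ has degree at most $D$, then Lemma 6.2(ii) lets us square these factors one at a time without exceeding degree $2D$. Hence $\mathbb F[p^2g]=\mathbb F[(pg)^2]\ge0$. This proves (ii).

If $e^Tx^*=mn$, then $x^*\ne0$ and $y^*=M_0x^*$. Complementarity gives $\sigma_{M_0}(x^*)=0$, contradicting (i) for $q=0$. This proves (iii).

Finally, given a set $S$, let $x^*$ and $y^*$ be one quarter of the indicator vectors of $S$ and of its complement, respectively. Put

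$$q=\frac{y^*-M_0x^*}{1-e^Tx^*/(mn)} .$$

The numerator has norm at most $(1+\sqrt3)\sqrt n/4$, and the denominator is at least $7/8$. Thus $\|q\|\le\sqrt n$, and $y^*=M_qx^*+q$. ∎

One feasible point of the relaxation is therefore shared by problems with all $2^n$ possible complementary bases.

The bound survives branching. A *branching tree* is a finite binary tree in which each internal node selects an index $i$, and its two children add the equations $x_i=0$ and $y_i=0$, respectively. For the problems of Theorem 6.3, call a node *closed at degree $D'$* if no pseudo-solution of that degree satisfies both its equations and $e^Tx=mn$. By part (iii), a node whose relaxation is infeasible or exact is closed.

**Corollary 6.4.** *For the problems of Theorem 6.3 with $D\ge4$, a branching tree whose leaves are all closed at degree $D'=\lfloor D/2\rfloor$ has at least $2^{D/2}$ leaves.*

*Proof:* Suppose a node has a pseudo-solution $\mathbb E$ of degree $D'+j$ that satisfies its equations and $e^Tx=mn$. Such a node is internal. We show by induction on its height that it has at least $2^j$ leaves below it. The case $j=0$ is trivial, so let $j\ge1$, and let $i$ be the selected index.

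Suppose $\mathbb E[x_i]=0$. Within the degree bound,

$$\sum_h\mathbb E[x_ix^\alpha x_h]=mn\,\mathbb E[x_ix^\alpha],$$

and all the terms are nonnegative. Induction on the degree of $x^\alpha$ shows that $\mathbb E$ satisfies $x_i=0$. It therefore passes to that child with no loss of degree. The same argument applies if $\mathbb E[y_i]=0$.

Otherwise, the functionals

$$p\mapsto\mathbb E[y_ip]/\mathbb E[y_i],\qquad p\mapsto\mathbb E[x_ip]/\mathbb E[x_i]$$

are pseudo-solutions of degree $D'+j-1$. They retain all the previous equations and satisfy $x_i=0$ and $y_i=0$, respectively. Each child then has at least $2^{j-1}$ leaves below it.

At the root we may take $j=D-D'\ge D/2$. ∎

## 7. Approximating the handicap

The matrices in Theorem 4.3(ii) are not P-matrices. A variation of the construction shows that the handicap is hard to estimate even when the P-matrix property is guaranteed.

**Theorem 7.1.** *Fix $\kappa>0$ and $0<\delta<1$. Given a rational P-matrix of input size $L$, it is NP-hard to distinguish handicap at most $\kappa$ from handicap at least $2^{L^{1-\delta}}$.*

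*Proof:* Take the subspace $\mathcal B$ of Section 4, with $m=7$, and the corresponding maps $U$ and $\Pi$ of Section 3. Apply (1) to the matrix $\Pi'=\mathrm{diag}(\Pi,-\Pi)$ and the projection onto $\{(Ua,Ua):a\in\mathcal B\}$.

Write $u=p+w$ as in Fact 3.1, with $p=(Ua,Ua)$. Now $p^T\Pi'p=0$, so $u^TM_0u=\|w\|^2$. For $\tau,\theta>0$, let

$$M=\begin{bmatrix}M_0+\tau I&O\\ \theta I&I\end{bmatrix}.$$

This is a P-matrix, since it is block triangular with positive definite diagonal blocks.

Suppose the formula is far from satisfiable, and denote $\sigma=\sigma_{M_0}(u)$. Then $\|w\|^2\le\sigma$ and $\sum_i|u_i(M_0u)_i|\le2\sigma$. By (2) and Fact 3.1,

$$\sqrt{2G(a)}=\omega(p,\Pi'p)\le\sqrt{2\sigma}+(1+\sqrt2)\|w\|\le4\sqrt\sigma .$$

Proposition 4.1 gives $G(a)\ge2\sum_v\epsilon_v^2\ge2\|a\|^2/513$. Hence

$$\|u\|^2=12\|a\|^2+\|w\|^2\le25000\,\sigma .$$

At any vector $(u,z)$, the quadratic form of $M$ is at least $-\theta^2\|u\|^2/4$, and $\sigma_M(u,z)\ge\sigma$. The handicap is thus at most $25000\,\theta^2/16$. Fix a rational $\theta>0$ for which this is at most $\kappa$.

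Suppose instead that the formula is satisfiable. Take a labeling $a\in\mathcal B$, and put $u=(Ua,Ua)$ and $z=-\theta u/2$. All products $u_i(M_0u)_i$ vanish. For $M$, the positive products sum to $\tau\|u\|^2$ and the negative ones to $-\theta^2\|u\|^2/4$. The handicap is therefore at least

$$\frac{\theta^2}{16\tau}-\frac14 .$$

Let $\tau=2^{-T}$. Then $L\le BT$, where $B$ is polynomial in the size of the formula. Choose an integer $T$, also of polynomial magnitude, with $T^\delta\ge2B$ and large enough that the last displayed bound is at least $2^{T/2}$. Since $L^{1-\delta}\le BT^{1-\delta}\le T/2$, the handicap is at least $2^{L^{1-\delta}}$. ∎
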